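# Weighted tree inequalities for multi-stage stochastic integer programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Guan, Ahmed and Nemhauser obtain cuts for multi-stage stochastic integer programs by combining path inequalities into tree inequalities. We strengthen their theorem by giving each path inequality a weight function. The resulting family contains a dominating inequality for every tree inequality. It describes the convex hull of the nonnegative mixed-integer solutions of the path inequalities whenever these are rational, nonnegative and agree on the coefficients of shared variables. For uncapacitated stochastic lot-sizing, a version with nonnegative weights gives the convex hull in the original variables on every scenario tree, and it can be separated in polynomial time. In contrast, we prove that separating the original lot-sizing tree inequalities is NP-complete, even with three stages.

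## 1 Introduction

This paper studies how inequalities that are valid along single paths of a scenario tree can be combined into cuts for the whole tree. The general result on this question is the tree inequality of Guan, Ahmed and Nemhauser [6, Theorem 2]. They show that tree inequalities give the convex hull of the stochastic dynamic knapsack set when all coefficients are large [6, Theorem 5]. For stochastic lot-sizing they separate the inequalities by a heuristic, and leave the complexity of exact separation open.

The tree inequalities extend the $(\ell,S)$ inequalities [2] and the $(\mathcal Q,S_{\mathcal Q})$ inequalities [7], and they have since been used within decomposition methods [15]. Di Summa and Wolsey [3] derive inequalities of this type by mixing [9] and extend them to constant capacities. For uncapacitated lot-sizing, the convex hull in the original variables is known for one scenario [2], also with backlogging [11], and for two stages [4]. For general trees there are polynomial dynamic programs [8] and integral extended formulations [16]. To our knowledge, no description in the original variables has been given for general trees.

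Our idea is to attach to each path inequality a weight function on the values that its left-hand side can take. The coefficient of a variable is then the largest weight that it can collect in one step. We obtain the following results.

* The weighted tree inequalities are valid under the hypotheses of [6, Theorem 2]. They dominate the inequalities of that theorem, sometimes strictly (Theorem 2).
* If the path inequalities are rational and have common coefficients, the new inequalities give the convex hull of their nonnegative mixed-integer solutions (Theorem 3). After complementing variables, they also give the convex hull of the binary stochastic dynamic knapsack set with arbitrary nonnegative integer data (Theorem 4). These two results use signed weights with a pseudo-polynomial number of steps.
* For uncapacitated stochastic lot-sizing on any tree, nonnegative weights that change value only at cumulative demands give the convex hull (Theorem 5). Several suppliers and backlogging are allowed, and separation is a linear program of polynomial size.
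* With three stages and no binding capacities, every rational vector with entries in $(0,1]$ occurs among the production coefficients of a lot-sizing facet (Theorem 6). Separating the tree inequalities of [6] on such instances is NP-complete (Theorem 7).

The proof of Theorem 3 adapts the classical use of value functions as dual solutions [13, 14]. Theorem 5 needs a different argument, because Example 2 shows that nonnegative weights do not suffice in general. Polynomial separation over the lot-sizing hull already follows in principle from [8, 16]. What Theorem 5 adds is the form of the inequalities.

Section 2 fixes notation and recalls the tree inequalities. Section 3 develops the weighted inequalities. Sections 4 and 5 treat the knapsack and lot-sizing sets, and Section 6 concludes.

## 2 Notation and Preliminaries

### 2.1 Path and Tree sets

Let $\mathcal T$ be a scenario tree with node set $\mathcal V$ and root $0$. For a node $j$, let $j^-$ be its parent and $\mathcal C(j)$ its set of children. Let $\mathcal P(j)$ be the path from $0$ to $j$, and let $\mathcal V(j)$ consist of $j$ and its descendants. Node $j$ carries variables $x_j\in\mathbb R^p_+$ and $y_j\in\mathbb Z^n_+$. The feasible set of the stochastic program is the *tree set* $X_{\mathcal T}$.

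For every $i\in\mathcal V$ we are given a *path inequality*

$$\sum_{j\in\mathcal P(i)}(g_{ij}x_j+a_{ij}y_j)\ge b_i \tag{1}$$

that is valid for $X_{\mathcal T}$ and has $g_{ij},a_{ij},b_i\ge0$. A node that we do not wish to use receives the inequality $0\ge0$. Maxima, minima and scalar functions are applied to vectors componentwise, and $t^+=\max\{t,0\}$. Put

$$g_j=\max_{i\in\mathcal V(j)}g_{ij},\qquad a_j=\max_{i\in\mathcal V(j)}a_{ij}.$$

Then $X_{\mathcal T}$ is contained in

$$\overline X=\Big\{(x,y)\ge0,\ y\text{ integer}:\ \sum_{j\in\mathcal P(i)}(g_jx_j+a_jy_j)\ge b_i,\ \ i\in\mathcal V\Big\}.$$

The path inequalities have *common coefficients* if $g_{ij}=g_j$ and $a_{ij}=a_j$ for all $i\in\mathcal V(j)$. In that case $\overline X$ is exactly their set of solutions. One inequality *dominates* another if its coefficients are no larger and its right-hand side is no smaller.

### 2.2 Tree inequalities

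For $R=\{i_1,\dots,i_K\}\subseteq\mathcal V$ with $b_{i_1}\le\dots\le b_{i_K}$, set $b_{i_0}=0$ and

$$\Delta_j(R)=\sum_{k:\,i_k\in\mathcal V(j)}(b_{i_k}-b_{i_{k-1}}).$$

**Theorem 1** [6, Theorem 2] *Suppose the nodes outside $R$ carry the inequality $0\ge0$. Then the tree inequality*

$$\sum_{j\in\mathcal V}\big(g_jx_j+\min\{a_j,\Delta_j(R)\}\,y_j\big)\ge b_{i_K} \tag{2}$$

*is valid for $X_{\mathcal T}$.*

The proof in [6] applies the pairing operation of [5] repeatedly. Our proofs do not rely on it.

## 3 From Paths to Trees

### 3.1 The weighted tree inequalities

A *weight* is a right-continuous step function $\lambda:[0,\infty)\to\mathbb R$ with finitely many steps and bounded support. Given a weight $\lambda_i$ for each node, define

$$\beta_i=\min_{z\ge b_i}\int_0^z\lambda_i,\qquad \Lambda_j=\sum_{i\in\mathcal V(j)}\lambda_i,$$

$$L_j=\max_{t\ge0}\Lambda_j(t),\qquad Q_j(\ell)=\max_{z\ge0}\int_z^{z+\ell}\Lambda_j\quad(\ell\ge0).$$

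If $\lambda_i$ vanishes on $[b_i,\infty)$, then $\beta_i$ is simply its integral. For nonnegative weights, $Q_j$ is Lévy's concentration function of the measure with density $\Lambda_j$. Splitting a window into two parts shows that $Q_j$ is subadditive. Also $0\le Q_j(\ell)\le L_j\ell$.

**Theorem 2** *For any weights, every point of $\overline X$, and hence of $X_{\mathcal T}$, satisfies*

$$\sum_{j\in\mathcal V}Q_j(g_jx_j+a_jy_j)\ge\sum_{i\in\mathcal V}\beta_i \tag{3}$$

*and the weighted tree inequality*

$$\sum_{j\in\mathcal V}\big(L_j\,g_jx_j+Q_j(a_j)\,y_j\big)\ge\sum_{i\in\mathcal V}\beta_i. \tag{4}$$

*Every tree inequality (2) is dominated by an inequality (4).*

**Proof:** Let $q_j=g_jx_j+a_jy_j$ and $z_i=\sum_{j\in\mathcal P(i)}q_j$, so that $z_i\ge b_i$. The intervals $[z_j-q_j,z_j)$ for $j\in\mathcal P(i)$ partition $[0,z_i)$. Hence

$$\sum_i\beta_i\le\sum_i\int_0^{z_i}\lambda_i=\sum_i\sum_{j\in\mathcal P(i)}\int_{z_j-q_j}^{z_j}\lambda_i=\sum_j\int_{z_j-q_j}^{z_j}\Lambda_j\le\sum_jQ_j(q_j).$$

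This is (3). Since $Q_j$ is subadditive and $y_j$ is a nonnegative integer vector, $Q_j(q_j)\le L_jg_jx_j+Q_j(a_j)y_j$. This gives (4).

Given $R$, let $\lambda_{i_k}$ be the indicator of $[b_{i_{k-1}},b_{i_k})$, and let all other weights be zero. These intervals are disjoint. Thus $\sum_i\beta_i=b_{i_K}$, $L_j\le1$ and $Q_j(\ell)\le\min\{\ell,\Delta_j(R)\}$, so (4) dominates (2). □

We call the weights in the last paragraph the *indicator weights* of $R$. Even these can improve (2), because the intervals belonging to one subtree need not be adjacent.

**Example 1** Let the root have children 1 and 2, and let node 3 be a child of node 1. Take the path inequalities

$$x+2y_1\ge1,\qquad x+2y_2\ge2,\qquad x+2y_1+3y_3\ge3.$$

For $R=\{1,2,3\}$, the tree inequality is $x+2y_1+y_2+y_3\ge3$. With the indicator weights, $\Lambda_1$ is the indicator of $[0,1)\cup[2,3)$, so $Q_1(2)=1$. Inequality (4) reads

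$$x+y_1+y_2+y_3\ge3.$$

It cuts off the point $x=1$, $y_1=y_2=y_3=\frac12$, which satisfies the tree inequalities of all seven nonempty subsets of $\{1,2,3\}$. □

### 3.2 Completeness

Inequality (2) uses only the data $g_j,a_j,b_i$. We now show that (4) yields everything that follows from these data. Rational $a_j,b_i$ can be made integral by scaling all path inequalities by one factor.

**Theorem 3** *Suppose all $a_j$ and $b_i$ are integral and $\overline X\ne\emptyset$. Let $B=\max_ib_i$. Every valid inequality for $\overline X$ is dominated by an inequality (4) whose weights are constant between consecutive integers and vanish on $[B,\infty)$. Hence these inequalities and nonnegativity describe the closed convex hull of $\overline X$.*

**Proof:** Let $\sum_j(c_jx_j+f_jy_j)\ge\pi$ be valid for $\overline X$. Every variable can be increased without bound, so $c,f\ge0$. If $\pi\le0$, zero weights suffice. Assume $\pi>0$. For $\ell\in\mathbb Z_+$ put

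$$h_j(\ell)=\min\Big\{\pi,\ \inf\{c_jx+f_jy:\ g_jx+a_jy\ge\ell,\ x\in\mathbb R_+^p,\ y\in\mathbb Z^n_+\}\Big\},$$

where $\inf\emptyset=\infty$. The function $h_j$ is nondecreasing and subadditive, and $h_j(0)=0$. Using one variable at a time gives

$$h_j(1)\,g_j\le c_j,\qquad h_j(a_j)\le f_j. \tag{5}$$

For $z\in\mathbb Z_+$ define

$$F_j(z)=\min\Big\{\sum_{k\in\mathcal V(j)}h_k(q_k):\ q\in\mathbb Z_+^{\mathcal V(j)},\ \ z+\!\!\sum_{k\in\mathcal P(i)\cap\mathcal V(j)}\!\!q_k\ge b_i\ \text{ for } i\in\mathcal V(j)\Big\}.$$

Then $F_j(z)=0$ for $z\ge B$, and the following hold.

(i) $F_0(0)\ge\pi$. This is clear if some term of an optimal solution equals $\pi$. Otherwise every term equals the corresponding infimum. Points that approach these infima form points of $\overline X$, which have cost at least $\pi$.

(ii) $F_j(z)-F_j(z+\ell)\le h_j(\ell)$ for $z,\ell\in\mathbb Z_+$. To see this, add $\ell$ to $q_j$ in an optimal solution for $F_j(z+\ell)$ and use subadditivity.

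(iii) $H_j(z):=F_j(z)-\sum_{k\in\mathcal C(j)}F_k(z)\le0$ for $z\ge b_j$, since we may take $q_j=0$.

Interpolate $F_j$ and $H_j$ linearly between the integers, and let $\lambda_j=-H_j'$, using right derivatives. Since $\sum_{i\in\mathcal V(j)}H_i=F_j$, we have $\Lambda_j=-F_j'$. As $b_j$ is an integer, (iii) holds for all real $z\ge b_j$. Therefore $\beta_j\ge H_j(0)$, and (i) gives $\sum_j\beta_j\ge F_0(0)\ge\pi$.

For integer $\ell$, the function $z\mapsto F_j(z)-F_j(z+\ell)$ is linear between consecutive integers. So (ii) gives $Q_j(\ell)\le h_j(\ell)$, and in particular $L_j=Q_j(1)\le h_j(1)$. Domination now follows from (5). □

With common coefficients, (4) therefore implies every cut that pairing in any order, mixing, or any other procedure can derive from the path inequalities. Without common coefficients, pairing can use differences among the $a_{ij}$ that are lost in forming $\overline X$. We make no comparison with pairing in that case.

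**Example 2** Negative weights are needed in Theorem 3. Consider a root with two children and the inequalities $y_0+2y_1\ge4$ and $y_0+3y_2\ge4$. The point $(1,\frac32,1)$ satisfies both at equality. The only integer point that does so is $(4,0,0)$, so $(1,\frac32,1)$ is outside the convex hull. For nonnegative weights, however,

$$Q_0(1)\ge\tfrac12\Big(\int_0^1+\int_3^4\Big)(\lambda_1+\lambda_2),$$

$$\tfrac32Q_1(2)\ge\tfrac12\Big(\int_0^2+\int_1^3+\int_2^4\Big)\lambda_1,\qquad Q_2(3)\ge\tfrac12\Big(\int_0^3+\int_1^4\Big)\lambda_2.$$

The right-hand sides add up to $\int_0^4(\lambda_1+\lambda_2)\ge\sum_i\beta_i$, so the point satisfies (4). □

## 4 The stochastic dynamic knapsack problem

For nonnegative integers $a_j$ and $b_i$, let

$$X_{\rm SDK}=\Big\{(x,y)\in\mathbb R_+\times\{0,1\}^{\mathcal V}:\ x+\sum_{j\in\mathcal P(i)}a_jy_j\ge b_i,\ \ i\in\mathcal V\Big\}.$$

The convex hull is described in [6, Theorem 5] under the condition $a_j\ge\max_{i\in\mathcal V(j)}b_i$ for all $j$. We remove this condition.

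To use the upper bounds on $y$, write $\bar y_j=1-y_j$. For an integer $M\ge0$, the constraints become

$$x+\sum_{j\in\mathcal P(i)}\big((a_j+M)y_j+M\bar y_j\big)\ge b_i+M|\mathcal P(i)|,\qquad i\in\mathcal V. \tag{6}$$

Theorem 2, applied to (6), gives the valid inequalities

$$L_0x+\sum_{j\in\mathcal V}\big(Q_j(a_j+M)\,y_j+Q_j(M)(1-y_j)\big)\ge\sum_{i\in\mathcal V}\beta_i. \tag{7}$$

Here $\beta_i$ is computed with the right-hand side of (6).

**Theorem 4** *For every sufficiently large integer $M$, the inequalities (7), together with $x\ge0$ and $0\le y\le1$, describe the convex hull of $X_{\rm SDK}$.*

**Proof:** The convex hull is a full-dimensional polyhedron whose projection on $y$ is the unit cube. A facet that does not involve $x$ is thus a bound on $y$. Any other facet can be written as $x+fy\ge\pi$. If $f_j<0$, all its points would have $y_j=1$, and it would be that bound. Hence $f\ge0$ and $\pi\ge0$.

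Starting from the leaves, define $\mu_j=\pi+\sum_{k\in\mathcal V(j)\setminus\{j\}}\mu_k$. Let $M\ge\pi+\sum_j(a_j+\mu_j)$. We claim that

$$x+fy+\sum_j\mu_j(y_j+\bar y_j-1)\ge\pi \tag{8}$$

holds for all solutions of (6) with $x\ge0$ and $y,\bar y\in\mathbb Z_+^{\mathcal V}$. Write $n_j=y_j+\bar y_j$. Let $J$ be the set of nodes $j$ such that $n_j\ne1$ and $n_k=1$ at every proper ancestor $k$ of $j$. There are three cases.

(a) If $J=\emptyset$, then $(x,y)\in X_{\rm SDK}$ and (8) is the given facet.

(b) If $n_j=0$ for some $j\in J$, then constraint $j$ of (6) gives $x\ge M-\sum_ka_k\ge\pi+\sum_k\mu_k$. This implies (8).

(c) Otherwise $J\neq\emptyset$ and $n_j\ge2$ for all $j\in J$. The subtrees $\mathcal V(j)$, $j\in J$, are disjoint. Each contributes at least $\mu_j-\sum_{k\in\mathcal V(j)\setminus\{j\}}\mu_k=\pi$ to the sum in (8), and all other nodes contribute zero.

By Theorem 3, (8) is dominated by a weighted tree inequality for (6). Substituting $\bar y=1-y$ shows that the facet follows from (7) and the bounds. There are finitely many facets, so every large $M$ serves for all of them. □

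## 5 Stochastic lot-sizing

Let $N\subseteq\mathcal V$ be the set of nodes that have a set-up variable. For $a_j,b_i\ge0$ consider

$$X_{\rm LS}=\Big\{(x,y)\in\mathbb R_+^{\mathcal V}\times\{0,1\}^N:\ \sum_{j\in\mathcal P(i)}x_j\ge b_i\ \ (i\in\mathcal V),\quad x_j\le a_jy_j\ \ (j\in N)\Big\}.$$

The lot-sizing set of [6] is the case in which $b_i$ is the cumulative demand and the initial inventory $s$ is placed at an added root outside $N$. Two extensions have the same form.

* Several suppliers at a node are represented by a chain of nodes.
* Backlogging at node $i$ is represented by moving the requirement $b_i$ to a new leaf below $i$. This leaf is outside $N$, and its variable is the backlog.

The lot-sizing tree inequalities [6, Theorem 8] are

$$s+\sum_{j\in S}x_j+\sum_{j\in N\setminus S}\min\{a_j,\Delta_j(R)\}\,y_j\ge b_{i_K}, \tag{9}$$

where $S$ is a subset of the nodes of $N$ that lie on the paths to $R$.

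Let $\tau_1<\dots<\tau_m$ be the distinct positive values among the $b_i$, and assume $m\ge1$. Put $\tau_0=0$ and $\delta_k=\tau_k-\tau_{k-1}$. We call weights *simple* if each $\lambda_i$ has a constant value $\lambda_{ik}\ge0$ on each $[\tau_{k-1},\tau_k)$ and vanishes on $[b_i,\infty)$. Write $\Lambda_{jk}=\sum_{i\in\mathcal V(j)}\lambda_{ik}$. For $c\ge0$ define

$$\psi_j(c)=\max_I\sum_{k\in I}\delta_k(\Lambda_{jk}-c),$$

where $I$ ranges over the sets of consecutive indices in $\{1,\dots,m\}$, including the empty set.

An integral of $\Lambda_j-c$ over an interval is maximized with both ends among the $\tau_k$. Hence

$$Q_j(\ell)\le c\,\ell+\psi_j(c)\qquad(\ell\ge0). \tag{10}$$

Apply (3) to the constraints $\sum_{j\in\mathcal P(i)}x_j\ge b_i$, and recall that $y_j=0$ forces $x_j=0$. For all simple weights and all $c\in\mathbb R^N_+$ we obtain the valid inequality

$$\sum_{j\notin N}L_jx_j+\sum_{j\in N}\big(c_jx_j+\psi_j(c_j)\,y_j\big)\ge\sum_{k=1}^m\delta_k\Lambda_{0k}. \tag{11}$$

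For indicator weights, $\psi_j(1)=0$ and $\psi_j(0)=\Delta_j(R)$. So (9) follows from (11) with $c_j\in\{0,1\}$ and the constraints $x_j\le a_jy_j$.

**Example 1 (contd.)** On the same tree, place $s$ at the root. Let $N=\{1,2,3\}$, $b_i=i$ and $a_j=3$. The indicator weights of $\{1,2,3\}$ with $c=(\frac12,0,0)$ give

$$s+\tfrac12x_1+\tfrac12y_1+y_2+y_3\ge3.$$

This cuts off the point $s=x_1=x_2=x_3=1$, $y_1=y_2=y_3=\frac12$, which satisfies every inequality (9). □

### 5.1 The uncapacitated case

We call $X_{\rm LS}$ *uncapacitated* if

$$a_j+\max_{k\in\mathcal P(j)\setminus\{j\}}b_k\ \ge\ \max_{i\in\mathcal V(j)}b_i\qquad(j\in N), \tag{12}$$

where an empty maximum is zero. The condition $a_j\ge\max_{i\in\mathcal V(j)}b_i$ used in [6] implies (12).

The main step is to turn a point satisfying (11) into a random production plan. The proof uses two standard tools: pooling of adjacent violators from isotonic regression [1], and coupling of stochastically ordered distributions [12].

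**Lemma 1** *Let $x\in\mathbb R_+^{\mathcal V}$ and $y\in\mathbb R_+^N$ satisfy all inequalities (11). Then there is a random vector $\xi\in\mathbb R^{\mathcal V}_+$ with finitely many values such that*

* *$\sum_{j\in\mathcal P(i)}\xi_j\ge b_i$ for all $i\in\mathcal V$, with probability one;*
* *$\mathbb E\,\xi\le x$;*
* *$\Pr(\xi_j>0)\le y_j$ for all $j\in N$.*

**Proof:** For $w\in\mathbb R_+^m$, set $w_0=w_{m+1}=0$ and

$$\operatorname{var}(w)=\sum_{k=1}^m(w_k-w_{k+1})^+=\frac12\sum_{k=0}^m|w_k-w_{k+1}|.$$

Let $W_j$ be the set of $w\in\mathbb R^m_+$ such that $\sum_k\delta_kw_k\le x_j$ and, if $j\in N$, $\operatorname{var}(w)\le y_j$. This set is nonempty, convex and compact. Given vectors $w_j\in W_j$, write $u_i=\sum_{j\in\mathcal P(i)}w_j$ and $u_{0^-}=0$. We call $(w_j)_{j\in\mathcal V}$ a *cover* if

$$u_{ik}\ge1\quad\text{whenever }\tau_k\le b_i. \tag{13}$$

**Claim 1:** *A cover exists.*

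Suppose not. The attainable vectors $(u_{ik})_{\tau_k\le b_i}$ then form a compact convex set that is disjoint from the set defined by (13). A strictly separating hyperplane has nonnegative coefficients, which we write as $\delta_k\lambda_{ik}$. This defines simple weights with

$$\sum_j\max_{w\in W_j}\sum_k\delta_k\Lambda_{jk}w_k<\sum_k\delta_k\Lambda_{0k}. \tag{14}$$

For $j\notin N$ the maximum equals $L_jx_j$. Let $j\in N$. The indicator $\mathbf 1_I$ of a set of consecutive indices has $\operatorname{var}(\mathbf 1_I)\le1$. So $W_j$ contains every vector $\sum_I\nu_I\mathbf 1_I$ with

$$\nu\ge0,\qquad\sum_I\nu_I\sum_{k\in I}\delta_k\le x_j,\qquad\sum_I\nu_I\le y_j.$$

By linear programming duality, the maximum of $\sum_k\delta_k\Lambda_{jk}w_k$ over these vectors equals $\min_{c\ge0}\{cx_j+\psi_j(c)y_j\}$. Let $c_j$ attain this minimum. Then (14) shows that (11) is violated, a contradiction.

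**Claim 2:** *Some cover satisfies $u_{i1}\ge u_{i2}\ge\dots\ge u_{im}$ for every node $i$.*

Choose a cover that minimizes $\sum_{i,k}\delta_ku_{ik}^2$. Suppose $u_{ik}<u_{i,k+1}$ for some $i$ and some $k<m$, and fix this $k$. With $e_k$ the $k$th unit vector, put

$$D(u)=u_{k+1}-u_k,\qquad v=\frac{\delta_{k+1}e_k-\delta_ke_{k+1}}{\delta_k+\delta_{k+1}},\qquad\mathcal Au=u+D(u)v.$$

The linear map $\mathcal A$ replaces entries $k$ and $k+1$ by their $\delta$-weighted mean. It preserves nonnegativity and the $\delta$-weighted sum of the entries. The mean lies between the two old entries, so $\mathcal A$ does not increase $\operatorname{var}$. Thus $\mathcal AW_j\subseteq W_j$.

At all nodes simultaneously, set

$$u'_j=u_j+D(u_j)^+v,\qquad w'_j=u'_j-u'_{j^-},$$

with $u'_{0^-}=0$. The function $t\mapsto t^+$ is nondecreasing and 1-Lipschitz. Hence $D(u_j)^+-D(u_{j^-})^+=\theta_jD(w_j)$ for some $\theta_j\in[0,1]$, and

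$$w'_j=(1-\theta_j)w_j+\theta_j\,\mathcal Aw_j\in W_j.$$

The vector $u_j$ changes only when $u_{jk}<u_{j,k+1}$, and then both new entries exceed $u_{jk}$. If (13) applies to either entry, it applies to entry $k$, and so $u_{jk}\ge1$. Therefore $(w'_j)$ is a cover. Every change strictly decreases the weighted sum of squares, and $u_i$ changes. This contradicts the choice of the cover.

Take a cover as in Claim 2. Let $\bar u_j=\min\{u_j,1\}$ and $\bar w_j=\bar u_j-\bar u_{j^-}$. Then $0\le\bar w_j\le w_j$.

**Claim 3:** $\operatorname{var}(\bar w_j)\le\operatorname{var}(w_j)$.

We compare the terms $(w_{jk}-w_{j,k+1})^+$ one at a time. If $k<m$ and $u_{j,k+1}\ge1$, then $\bar u_{jk}=\bar u_{j,k+1}=1$, so

$$\bar w_{jk}-\bar w_{j,k+1}=\bar u_{j^-,k+1}-\bar u_{j^-,k}\le0.$$

In every other case $\bar w_{j,k+1}=w_{j,k+1}$, and hence $\bar w_{jk}-\bar w_{j,k+1}\le w_{jk}-w_{j,k+1}$. This proves the claim.

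We now construct the plan. Each $\bar u_j$ is nonincreasing with entries in $[0,1]$. So there is a distribution $\rho_j$ on $\{\tau_0,\dots,\tau_m\}$ that gives mass $\bar u_{jk}$ to $\{\tau_k,\dots,\tau_m\}$ for each $k\ge1$. Let $\rho_{0^-}$ be the unit mass at $0$. For $k=0,\dots,m$,

$$\rho_j(\tau_k)-\rho_{j^-}(\tau_k)=\bar w_{jk}-\bar w_{j,k+1}.$$

Remove the common part $\min\{\rho_j,\rho_{j^-}\}$ from both distributions. The two remainders have the same mass, namely $\operatorname{var}(\bar w_j)$. Since $\bar w_j\ge0$, each upper tail of the remainder of $\rho_j$ is at least the corresponding tail of the remainder of $\rho_{j^-}$.

Match the common part with itself, and match the two remainders in increasing order. This gives a joint distribution of a pair $(Z_{j^-},Z_j)$ with marginals $\rho_{j^-}$ and $\rho_j$ such that

$$Z_j\ge Z_{j^-},\qquad\Pr(Z_j>Z_{j^-})\le\operatorname{var}(\bar w_j).$$

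Start with $Z_{0^-}=0$ and move down the tree, drawing each $Z_j$ from its conditional distribution given $Z_{j^-}$. Put $\xi_j=Z_j-Z_{j^-}$. By (13), $\sum_{j\in\mathcal P(i)}\xi_j=Z_i\ge b_i$. Also $\mathbb E\,\xi_j=\sum_k\delta_k\bar w_{jk}\le x_j$. For $j\in N$, Claim 3 gives $\Pr(\xi_j>0)\le y_j$. □

**Theorem 5** *Suppose (12) holds. The inequalities (11), for all simple weights and all $c\in\mathbb R_+^N$, together with $x\ge0$, $0\le y\le1$ and $x_j\le a_jy_j$ for $j\in N$, describe the convex hull of $X_{\rm LS}$.*

**Proof:** We have shown that the inequalities are valid. Let $(x,y)$ satisfy them, and take $\xi$ from Lemma 1.

For one $j\in N$ at a time, replace $\xi_j$ by $\min\{\xi_j,a_j\}$. This affects only the constraints of nodes in $\mathcal V(j)$. If $\xi_j$ is reduced, total production on $\mathcal P(j)$ is still at least the left-hand side of (12), so these constraints continue to hold.

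For $j\in N$, let $\eta_j=1$ if $\xi_j>0$ and $\eta_j=0$ otherwise. Then $(\xi,\eta)\in X_{\rm LS}$ and $\mathbb E(\xi,\eta)\le(x,y)$. We raise this expectation to $(x,y)$ in three steps, each of which preserves feasibility.

1. Since $y_j\le1$, we can switch $\eta_j$ from 0 to 1 with a suitable probability so that $\mathbb E\,\eta_j=y_j$.
2. For $j\in N$ we now have $\mathbb E\,\xi_j\le x_j\le a_j\mathbb E\,\eta_j$. So a suitable convex combination of $\xi_j$ and $a_j\eta_j$ has expectation $x_j$, and we replace $\xi_j$ by it.
3. For $j\notin N$, add the constant $x_j-\mathbb E\,\xi_j$ to $\xi_j$.

Thus $(x,y)$ is a convex combination of points of $X_{\rm LS}$. □

Lemma 1 also bounds the loss from using only simple weights in Section 3, where the coefficients are arbitrary.

**Corollary 1** *If $(x,y)\ge0$ satisfies (4) for all simple weights, then $(x,2y)\in\operatorname{conv}(\overline X)$.*

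**Proof:** Replace each node $j$ by a chain with one node per variable. Put $b_j$ at the last node of the chain and zero at the others. The simple weights are unchanged.

Regard a continuous variable with value $x'$ and coefficient $g$ as production $gx'$ without a set-up. Regard an integer variable with value $y'$ and coefficient $a$ as production $ay'$ with set-up $y'$. By (10), this point satisfies (11), so Lemma 1 gives a plan $\xi$.

Give each variable the value $\xi_j/g$ or $\lceil\xi_j/a\rceil$, respectively. If its coefficient is zero, then $\xi_j=0$ and we use the value zero. The result lies in $\overline X$. We have $\mathbb E\,\xi_j/g\le x'$ and

$$\mathbb E\lceil\xi_j/a\rceil\le\mathbb E\,\xi_j/a+\Pr(\xi_j>0)\le2y'.$$

Finally, $\operatorname{conv}(\overline X)$ is closed under increasing coordinates. □

### 5.2 Three-stage facets

The production coefficients in (9) are 0 or 1, while those in (11) range over a continuum. We show that no fixed finite list of values would suffice.

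Let $A$ be a 0-1 matrix with $m$ rows, none of them zero. Define a three-stage instance $X(A)$ with initial inventory $s$ as follows.

* The first stage has one node $o$.
* The second stage has one node $j$ for each column of $A$.
* Node $j$ has a child $(j,k)$ for each row $k$ with $A_{kj}=1$.

The demand is $k$ at node $(j,k)$ and zero elsewhere. All these nodes have set-ups and capacity $m+1$, so the instance is uncapacitated.

**Theorem 6** *If $A$ has linearly independent columns and $c\ge0$ satisfies $Ac=\mathbf 1$, then*

$$s+x_o+\sum_jc_j\Big(x_j+\sum_{k:\,A_{kj}=1}y_{jk}\Big)\ge m \tag{15}$$

*defines a facet of $\operatorname{conv}(X(A))$. For any integers $1\le p_1,\dots,p_r\le D$, we can choose $A$ and $c$ so that every $p_i/D$ is an entry of $c$ and the tree has $O(r\log 2D)$ nodes.*

**Proof:** Give node $(j,k)$ the weight $c_j$ on $[k-1,k)$. Use production coefficient 1 at $o$, $c_j$ at $j$, and 0 at the third stage. Then (11) becomes (15), so (15) is valid. The convex hull is full-dimensional because $s$ can be taken large.

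For $t=0,\dots,m$, let $P_t$ be the point with $s=t$, with $x_{jk}=m$ and $y_{jk}=1$ for all $k>t$, and with all other variables zero. It is feasible and satisfies (15) at equality. Consider an equation that holds on the face. Denote its coefficients on $s$, $x$ and $y$ by $\sigma$, $\gamma$ and $\alpha$. Each of the following changes stays on the face.

(i) In $P_0$, set $y_o=1$, or set one $y_j=1$, or raise one $x_{jk}$ to $m+1$. Hence $\alpha_o=\alpha_j=\gamma_{jk}=0$.

(ii) In $P_m$, set $s=0$, $x_o=m$ and $y_o=1$. Hence $\gamma_o=\sigma$.

(iii) In $P_{k-1}$, set $x_j=y_j=1$ and $x_{jk}=y_{jk}=0$ for one $j$ with $A_{kj}=1$. Hence $\alpha_{jk}=\gamma_j$.

Comparing $P_{k-1}$ with $P_k$ now gives $\sum_jA_{kj}\gamma_j=\sigma$ for every $k$. The columns of $A$ are independent, so $\gamma_j=\sigma c_j$. The equation is therefore a multiple of (15), and (15) defines a facet.

For the second statement, start with one unknown $\varepsilon$ and add equations that each introduce one new unknown. The equations $v+\bar v=1$ and $v'+\bar v=1$ create a copy $v'$ of $v$. For distinct unknowns $u$ and $v$, the equations $u+v+\bar w=1$ and $w+\bar w=1$ create $w=u+v$.

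By doubling and adding, $O(r\log2D)$ such equations create unknowns equal to $p_1\varepsilon,\dots,p_r\varepsilon$ and $D\varepsilon$, without forming any multiple above $D\varepsilon$. A final equation sets the unknown $D\varepsilon$ equal to 1. The system has the form $Ac=\mathbf 1$ with at most three ones per row. Its solution is unique, has $\varepsilon=1/D$, and has all entries in $[0,1]$. □

### 5.3 Separation

Given a rational point $(x^*,y^*)\ge0$, consider the linear program

$$\begin{aligned}\min\quad&\sum_{j\in\mathcal V}c_jx_j^*+\sum_{j\in N}f_jy^*_j-\sum_k\delta_k\Lambda_{0k}\\ \text{s.t.}\quad&c_j\ge\Lambda_{jk}&&j\notin N,\ \text{all }k,\\&f_j\ge\sum_{k\in I}\delta_k(\Lambda_{jk}-c_j)&&j\in N,\ \text{all }I,\\&\sum_{i,k}\lambda_{ik}\le1,\qquad\lambda,c,f\ge0.\end{aligned}$$

Here $\lambda_{ik}=0$ when $\tau_k>b_i$, and $\Lambda_{jk}$ abbreviates $\sum_{i\in\mathcal V(j)}\lambda_{ik}$. The program has $O(|\mathcal V|m)$ variables and $O(|\mathcal V|m^2)$ constraints, where $m\le|\mathcal V|$. Since (11) is positively homogeneous in $(\lambda,c)$, the optimal value is negative exactly when some inequality (11) is violated. An optimal solution then supplies one.

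The inequalities (4) with simple weights can be separated in the same way. A maximizing window in the definition of $Q_j(\ell)$ can be chosen with one end at some $\tau_k$. So $Q_j(\ell)$ is a maximum of at most $2m+2$ linear functions of $\lambda$. We have proved the following.

**Corollary 2** *For rational data, the inequalities (11), and the inequalities (4) with simple weights, can be separated exactly in polynomial time.*

The weaker family (9) is harder to separate. This settles the question left open in [6, Section 5.2].

**Theorem 7** *It is NP-complete to decide whether a given rational point of the linear relaxation violates a tree inequality (9). This holds even for uncapacitated instances with three stages.*

**Proof:** A violated inequality is a certificate, so the problem is in NP. We reduce from set covering [10]. Given a 0-1 matrix $A$ with $m$ nonzero rows and an integer $\kappa\ge1$, the question is whether at most $\kappa$ columns cover all rows.

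Put $\epsilon=1/((\kappa+1)(m+1))$. In the linear relaxation of $X(A)$ take the point

$$s=\frac m2-\frac1{m+1},\qquad x_o=y_o=0,\qquad x_j=\epsilon,\quad y_j=1,\qquad x_{jk}=k,\quad y_{jk}=\frac k{m+1}.$$

Fix an ordered set $R$ and let $r=b_{i_K}$. If $r=0$, (9) is not violated. Otherwise assign each $k\in\{1,\dots,r\}$ to the first node of $R$ whose cumulative demand is at least $k$. This node has the form $(j(k),e(k))$ with $e(k)\ge k$. Let $J=\{j(1),\dots,j(r)\}$.

For any node $v$, $\Delta_v(R)$ counts the integers assigned to nodes of $\mathcal V(v)$, so $\Delta_v(R)\le m<a_v$. For the best choice of $S$, node $v$ contributes $\min\{x_v,\Delta_v(R)y_v\}$ to (9). The contribution is $\epsilon$ for $j\in J$, it is $\Delta_v(R)y_v$ at the third stage, and it is zero elsewhere. The smallest slack of (9) for this $R$ is therefore

$$s+\epsilon|J|-\sum_{k=1}^r\Big(1-\frac{e(k)}{m+1}\Big).$$

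If $r<m$, or if $e(k)>k$ for some $k$, the sum is at most $\frac m2-\frac1{m+1}=s$ and there is no violation. Otherwise the sum equals $\frac m2$, the columns in $J$ cover all rows, and the slack is $\epsilon(|J|-\kappa-1)$. So a violation yields a cover with at most $\kappa$ columns.

Conversely, given such a cover, choose for each row $k$ a covering column $j(k)$. The set $R=\{(j(k),k):k=1,\dots,m\}$ then has negative slack. □

## 6 Conclusions and future research

Weighting the path inequalities strengthens the tree inequalities of [6] and makes them complete for rational data with common coefficients. For uncapacitated stochastic lot-sizing, simple weights give the convex hull on every scenario tree. They can be separated in polynomial time, although separating the original tree inequalities is NP-complete.

We have not tested the inequalities computationally, and fast rules for choosing good weights would be needed in a branch-and-cut code. Two theoretical questions also remain. The first is whether the factor 2 in Corollary 1 is best possible. The second is whether nonnegative weights suffice for lot-sizing with a constant batch size.
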